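# How Much Predictive Information Uncapped Objectives Can Lose

Claude

*Autonomous unpublished manuscript*

## Abstract

Power divergences remove the finite-candidate ceiling of contrastive matching. For two equally observed bit strings, their optimal codes are known to have bounded predictive regret away from ties. We show that this guarantee ends at two strings and determine what replaces it. A randomized encoder stores $n$ bits about $m$ independent uniform $n$-bit strings. A later request asks for one whole string and supplies some of the others. We study the fraction of optimal predictive information that population optima retain as $n\to\infty$, in the worst case over request distributions. At every fixed divergence order above one, this fraction is $2/3$ for three strings and $\Theta(\log m/m)$ in general. Matching with a fixed candidate count retains $1/m$. At order $1+c/n$, we find the fraction exactly for three strings, exactly as $m\to\infty$, and within absolute constants for every $m$ and $c$. Deciding whether a fixed order has bounded regret is at least as hard as deciding linear information inequalities, which recent preprints prove undecidable.

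## 1 Introduction

Contrastive matching trains a representation to identify a target among candidates (van den Oord et al., 2018). Its gain from one request is at most the logarithm of the candidate count. Objectives built from Pearson's $\chi^2$ and other power divergences have no such ceiling (HaoChen et al., 2021; Lu et al., 2023). One might therefore expect their optima to be good codes for prediction.

Anonymous (2026) tests this expectation on two bit strings that share one string's worth of storage. Prediction is optimized by storing one string or the parity of both. A power divergence can prefer the wrong code when the strings are masked at different rates. With equal masking and no tie, every power optimum has regret bounded independently of string length and divergence order (Section 5 and Eq. (39) there). We ask how far this agreement extends when nothing is masked.

Take three eight-bit strings and an eight-bit budget. A request picks one string uniformly and supplies its cyclic predecessor. A raw string or a parity answers at most one of the three requests, for an average of $8/3$ bits. Storing four bits of $U_1\oplus U_2$ and the same four positions of $U_2\oplus U_3$ gives every request four bits. Pearson's divergence scores the raw code at $(2^8-1)/3=85$ and the more informative code at $2^4-1=15$. We show that for long strings *every* Pearson optimum retains $n/3+O(1)$ bits here, against an attainable $n/2$.

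This source is the setting of index coding (Birk & Kol, 1998), where each request must be answered completely. Blasiak et al. (2013) use covers by parities to approximate the required rate within $O(m\log\log m/\log m)$, and they discuss the cyclic example above. Chawin & Haviv (2024) obtain the tight gap $\Theta(m/\log m)$ between clique covers and acyclic subgraphs when each string has one request. Chan & Grant (2008) embed entropy functions in network coding, and a recent preprint proves a strict index-coding threshold undecidable (arXiv:2612.24918, Theorem 9). Our codes have a fixed length, earn credit for partial answers, and are selected by a different objective from the one that evaluates them.

We determine the worst predictive loss of power optima over all randomized encoders (Table 1). Three strings already give linear regret. With many strings, removing the candidate ceiling at a fixed order improves the worst case by only a logarithmic factor.

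Table 1: **Worst-case fraction of optimal predictive information retained as $n\to\infty$.** Targets are unmasked and $s(c)=c\log 2/(2^c-1)$.

| Objective | $m=2$ | $m=3$ | General $m$ |
|---|---|---|---|
| Matching, fixed candidate count | $1/2$ | $1/3$ | $1/m$ |
| Power, fixed order above one | $1$ | $2/3$ | $\Theta(\log m/m)$ |
| Power, order $1+c/n$ | $1$ | $\max\{2/3,\ 2/(1+2^{c/2})\}$ | $\Theta(\max\{s(c),\log m/m\})$ |

## 2 Requests that supply some of the other strings

Let $U_1,\dots,U_m$ be independent uniform $n$-bit strings, with $m\ge2$. Logarithms are natural and $h=n\log2$. A possibly randomized encoder sees all the strings and stores a code $Z$ with at most $2^n$ values.

A *request* $q=(j,B)$ asks for $U_j$ and hides the strings in $B\subseteq[m]\setminus\{j\}$. It supplies the remaining strings $U_A$, where $A=[m]\setminus(B\cup\{j\})$. A *workload* $w$ is a distribution over requests, sampled independently after encoding. The predictive information and the regret under log loss are

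$$Q(Z)=\sum_q w_q\,I(U_j;Z\mid U_A),\qquad \Delta(Z)=Q^*-Q(Z),\qquad Q^*=\max_ZQ(Z).$$

Codes on disjoint blocks can be concatenated, so $Q^*$ is superadditive in $n$ and $V=\lim_nQ^*/h$ exists.

The information density of a request is

$$\iota_q=\log\frac{P(Z\mid U_A,U_j)}{P(Z\mid U_A)}=h+\log P(U_j\mid Z,U_A)\le h.$$

For order $\alpha>1$, the pooled power divergence of Anonymous (2026) is

$$\mathcal D_\alpha(Z)=\frac{\sum_qw_q\,\mathbb Ee^{(\alpha-1)\iota_q}-1}{\alpha-1}.$$

Pearson's divergence is the case $\alpha=2$. Put $c=n(\alpha-1)$. Then $\mathcal D_\alpha$ is a positive multiple of the normalized score

$$S_c(Z)=\sum_qw_q\,\mathbb E\psi_c(\iota_q/h),\qquad \psi_c(x)=\frac{2^{cx}-1}{2^c-1}.$$

A *power optimum* maximizes this score. Maxima exist because the objectives are continuous on the compact set of encoder kernels.

**Parity codes.** The code $\bigoplus_{i\in T}U_i$ *serves* $(j,B)$ when $j\in T$ and $T\cap B=\emptyset$. Served requests have $\iota_q=h$, and all others have $\iota_q=0$. Let $\Pi$ be the largest weight served by one parity, so that the best parity has $S_c=Q/h=\Pi$. Raw strings count as parities, which gives $\Pi\ge1/m$.

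**A first guarantee.** Convexity gives $s(c)x\le\psi_c(x)\le x_+$ for $x\le1$, where

$$s(c)=\psi_c'(0)=\frac{c\log2}{2^c-1}.$$

The negative part of an information density has mean at most $\max_{0<y<1}y\log(1/y)=1/e$, as in Appendix H.2 of Anonymous (2026). Hence every code satisfies

$$s(c)\,Q(Z)\le hS_c(Z)\le Q(Z)+1/e. \tag{1}$$

Comparing a power optimum with the best parity and with a prediction optimum gives

$$Q(Z)\ge\max\{h\Pi,\ s(c)Q^*\}-1/e. \tag{2}$$

## 3 The worst case as the order approaches one

For $c>0$, define the worst retained fraction at order $\alpha=1+c/n$:

$$\kappa_m(c)=\inf_w\ \liminf_{n\to\infty}\ \inf_{Z\text{ a power optimum}}\frac{Q(Z)}{Q^*}.$$

**Theorem 1 (Retained information for any number of strings).** *For every $c>0$:*

*(a) $\kappa_2(c)=1$ and $\kappa_3(c)=\max\{2/3,\ 2/(1+2^{c/2})\}$.*

*(b) $\lim_{m\to\infty}\kappa_m(c)=s(c)$.*

*(c) With an absolute constant $C$, for every $m\ge2$,*

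$$\max\Big\{s(c),\frac{\log m}{4em}\Big\}\le\kappa_m(c)\le C\max\Big\{s(c),\frac{\log m}{m}\Big\}.$$

The workloads behind the upper bounds limit every code that scores at least as well as the best parity. Favorable tie-breaking therefore cannot avoid the loss.

The proof must control nonlinear and randomized encoders, whose score is not determined by their mutual informations. Appendix A shows that the information densities themselves satisfy the Shannon inequalities, with expected error independent of $n$. This reduces each upper bound to an inequality on a polytope. For three strings we check its vertices (Appendix B). For many strings we use requests that hide a hyperplane of $\mathbb F_2^d$. One code gives every such request a $1/d$ share of its target, while no code gives a large share to many requests (Appendix C).

**Corollary 2 (Bounded regret needs order $1+O(n^{-2})$).** *Let $m=3$, $n\ge1$ and $c=n(\alpha-1)>0$. On every workload, every power optimum has $\Delta\le h\min\{c/2,1\}+1/e$. On some workload depending on $c$, every power optimum has*

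$$\Delta\ge h\min\{c,2\}/52-C,$$

*where $C$ is absolute. Thus regret stays bounded uniformly over workloads as $n\to\infty$ exactly when $\alpha-1=O(n^{-2})$.*

## 4 A fixed order retains what a parity retains

At a fixed order, $c$ grows with $n$. A request missing any fixed fraction of its target then contributes exponentially little to the normalized score.

**Theorem 3 (Predictive information at a fixed order).** *Fix $m$ and a workload. There are constants $c_0$ and $C_w$ such that, whenever $c=n(\alpha-1)\ge c_0$, every code with $S_c(Z)\ge\Pi$ satisfies*

$$|Q(Z)-h\Pi|\le C_w.$$

*In particular, for fixed $\alpha>1$, every sequence of power optima has $Q/Q^*\to\Pi/V$. This limit is always at least $\log m/(4em)$. If $m\ge2^d-1$ for an integer $d\ge1$, some workload makes it equal to $d/(2^d-1)$.*

With 1,023 long strings, for example, every Pearson optimum can be left with less than 1% of the attainable information.

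For comparison, let a critic see the code, the request, the supplied strings and $K$ candidates. One uniformly placed candidate is the target, and the others are independent uniform strings. A *matching optimum* minimizes the Bayes log loss for the target's position.

**Proposition 4 (The capped objective).** *Fix $m$, $K\ge2$ and a workload. Every matching optimum has $Q\ge h/m-O(1)$. If all $m$ requests that supply nothing have positive weight, then $Q=h/m+O(1)$. The worst-case limiting fraction is $1/m$.*

**Independent availability.** The loss also occurs on the most direct extension of the two-string workload.

**Proposition 5 (Independently supplied strings).** *Let the target be uniform on $[m]$, and supply each other string independently with probability $r\in(0,1)$. Then*

$$\Pi=\max_{1\le t\le m}\frac{t\,r^{t-1}}m,\qquad V=\max_{1\le k\le m}\frac{P(\mathrm{Bin}(m-1,1-r)<k)}{k}.$$

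*As $n\to\infty$ and then $m\to\infty$, power optima of fixed order retain the fraction $(1-r)\max_{t\in\mathbb N}tr^{t-1}$. Matching optima with fixed $K$ retain $1-r$.*

At the availability $r=.9$ used by Anonymous (2026), these fractions are about 38.7% and 10%. Appendix D proves both propositions.

## 5 Recognizing agreement

By Theorem 3, a fixed order has bounded regret when $V=\Pi$ and linear regret otherwise. For three strings the test is explicit: compare $\Pi$ with half the probability that some string is supplied (Appendix B). For more strings the test contains the problem of deciding information inequalities.

An integer linear form $\mathcal L(f)=\sum_{\emptyset\ne T\subseteq[m]}a_Tf(T)$ is *valid* if it is nonnegative on the entropy function $f(T)=H(X_T)$ of every finitely supported random vector. Call it *admissible* if it is nonnegative in two finite families of cases:

- One variable is a fair bit and the others are constant.
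- The variables in some set are uniform bits conditioned to have even parity, and the others are constant.

Every valid form is admissible.

**Theorem 6 (Agreement encodes information inequalities).** *From an admissible form on $m$ variables one can compute a rational workload on $m$ strings with the following property for each fixed $\alpha>1$. If the form is valid, every power optimum has $\Delta\le1/e$ for all $n$. Otherwise every power optimum has $\Delta=\Omega(n)$.*

Two recent preprints prove that validity is undecidable when $m$ is part of the input (arXiv:2612.24918; arXiv:2612.33121, Theorem 1.2). Given their result, no algorithm decides from a rational workload whether Pearson optima have bounded regret. Nothing else in this paper depends on those preprints.

The same construction gives a four-string workload on which every $\mathbb F_2$-linear encoder has regret $\Omega(n)$ (Appendix E). Linear encoders thus suffice for prediction on all workloads, to leading order, for three strings but not for four.

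## 6 Conclusion

The agreement between power divergences and prediction on equally observed strings is special to two strings. With more strings, prediction can benefit from sharing storage among conflicting requests, and a convex score discourages that sharing. Theorem 1 gives the worst resulting loss within absolute constants. The results concern population optima for unmasked uniform strings. The leading constant in $\Theta(\log m/m)$ and the corresponding law for masked targets remain open.

## References

Anonymous. How training objectives allocate predictive information. Under review at ICLR 2027, 2026.

Y. Birk and T. Kol. Informed-source coding-on-demand (ISCOD) over broadcast channels. *IEEE INFOCOM*, 1998.

A. Blasiak, R. Kleinberg, and E. Lubetzky. Broadcasting with side information: Bounding and approximating the broadcast rate. *IEEE Transactions on Information Theory*, 2013. Preprint arXiv:1004.1379.

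T. Chan and A. Grant. Dualities between entropy functions and network codes. *IEEE Transactions on Information Theory*, 2008.

T. Chan and R. Yeung. On a relation between information inequalities and group theory. *IEEE Transactions on Information Theory*, 2002.

D. Chawin and I. Haviv. Improved approximation algorithms for index coding. arXiv:2408.08382, 2024.

*Diophantus strikes back: Undecidability of bag containment.* arXiv:2612.33121, 2026.

D. Hammer, A. Romashchenko, A. Shen, and N. Vereshchagin. Inequalities for Shannon entropy and Kolmogorov complexity. *Journal of Computer and System Sciences*, 2000.

J. HaoChen, C. Wei, A. Gaidon, and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.

M. Hellman and J. Raviv. Probability of error, equivocation, and the Chernoff bound. *IEEE Transactions on Information Theory*, 1970.

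T. Kaced. The entropy region is not closed under duality. arXiv:1611.04109, 2016.

Y. Lu, G. Zhang, S. Sun, H. Guo, and Y. Yu. $f$-MICL: Understanding and generalizing InfoNCE-based contrastive learning. *Transactions on Machine Learning Research*, 2023.

J. Massey. Guessing and entropy. *IEEE ISIT*, 1994.

F. Matúš and L. Csirmaz. Entropy region and convolution. *IEEE Transactions on Information Theory*, 2016. Preprint arXiv:1310.5957.

G. Nemhauser and L. Trotter. Properties of vertex packing and independence system polyhedra. *Mathematical Programming*, 1974.

*Undecidability of bag query containment and unconditional linear information inequalities.* arXiv:2612.24918, 2026.

A. van den Oord, Y. Li, and O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.

## A From arbitrary encoders to a polytope

### A.1 Profiles and chains

Let $\mathcal P_m$ be the set of nondecreasing submodular functions $\rho$ on subsets of $[m]$ with $\rho(\emptyset)=0$ and $\rho([m])\le1$. We call these normalized polymatroids *profiles*. For $q=(j,B)$ write $\rho(q)=\rho(j\mid B)=\rho(B\cup\{j\})-\rho(B)$, and put

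$$\bar Q(\rho)=\sum_qw_q\rho(q),\qquad \bar S_c(\rho)=\sum_qw_q\psi_c(\rho(q)).$$

The parity on $T$ has profile $\rho_T(T')=\mathbf 1\{T\cap T'\ne\emptyset\}$. At this profile both sums equal the served weight.

A *chain* is a sequence of requests, each of which hides the targets of all later ones. This is an expanding sequence of Blasiak et al. (2013). Submodularity gives

$$\sum_{a=1}^k\rho(j_a\mid B_a)\le\sum_{a=1}^k\rho(j_a\mid\{j_{a+1},\dots,j_k\})\le1. \tag{3}$$

Two requests *conflict* if one hides the other's target. A family is served by one parity exactly when it has no conflict, in which case the parity of its targets serves it.

### A.2 Information densities are close to a random profile

**Lemma 7.** *For every code, $\rho_Z(T)=I(U_T;Z\mid U_{[m]\setminus T})/h$ is a profile and $Q(Z)=h\bar Q(\rho_Z)$. There is also a random profile $\rho$, determined by $(U,Z)$, such that*

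$$\mathbb E\max_q|\iota_q-h\rho(q)|\le C_m:=m^2\log(1+m^22^m).$$

*Proof.* Let $p_A=P(Z\mid U_A)$, evaluated at the realized values. It is almost surely positive. Put

$$\hat\rho(T)=h^{-1}\log\big(p_{[m]}/p_{[m]\setminus T}\big).$$

Then $\hat\rho(\emptyset)=0$, $h\hat\rho(q)=\iota_q$ and $\mathbb E\hat\rho=\rho_Z$.

Membership in $\mathcal P_m$ is defined by at most $m^22^m$ inequalities of three kinds:

$$\rho([m])\le1,\qquad \rho(j\mid[m]\setminus\{j\})\ge0,\qquad \rho(j\mid B\cup\{i\})\le\rho(j\mid B).$$

The signed amount by which $\hat\rho$ violates each is $h^{-1}\log R$, where respectively

$$R=\frac{p_{[m]}}{2^np_\emptyset},\qquad R=\frac{p_\emptyset}{p_{\{j\}}},\qquad R=\frac{p_{A\cup\{i\}}\,p_{A\cup\{j\}}}{p_A\,p_{A\cup\{i,j\}}},$$

with $A=[m]\setminus(B\cup\{i,j\})$ in the last case.

Each ratio has mean at most one. For the first, $p_{[m]}\le1$ and $\mathbb E[1/p_\emptyset]\le2^n$. For the second, summing against the joint law cancels $p_{\{j\}}$ and leaves at most $\sum_zP(z)$. For the third, summing cancels $p_{A\cup\{i,j\}}$. Averaging over the independent strings $U_i,U_j$ then leaves at most $\sum_zP(z\mid u_A)=1$ for each $u_A$. Jensen's inequality gives $\mathbb E\log R\le0$, so $\rho_Z\in\mathcal P_m$.

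Let $\delta\ge0$ be the largest violation, or zero if there is none. Since $\mathbb Ee^{h\delta}\le1+m^22^m$, we have $h\,\mathbb E\delta\le\log(1+m^22^m)$.

Define $\sigma$ by $\sigma(\emptyset)=0$ and $\sigma(j\mid B)=m-|B|$. It satisfies the inequalities of the second and third kinds with slack one. With $b=1+\sigma([m])\le m^2$, the function

$$\rho=\frac{\hat\rho+\delta\sigma}{1+b\delta}$$

therefore lies in $\mathcal P_m$. Finally, $\rho(q)-\hat\rho(q)=\delta(\sigma(q)-b\rho(q))$ has absolute value at most $b\delta$. □

### A.3 Transferring an inequality to every code

For $c\ge c_0>0$, convexity of $y\mapsto y^{c/c_0}$ on $[1,2^{c_0}]$ gives

$$\psi_c(x)\le\psi_{c_0}(x)\qquad(0\le x\le1). \tag{4}$$

**Lemma 8.** *Suppose that, for some $c_0>0$ and $L\ge0$,*

$$\bar Q(\rho)-\Pi\le L\,\{\Pi-\bar S_{c_0}(\rho)\}\qquad\text{for all }\rho\in\mathcal P_m. \tag{5}$$

*Then for every $c\ge c_0$, each code with $S_c(Z)\ge\Pi$ satisfies*

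$$h\Pi-1/e\le Q(Z)\le h\Pi+C_m\{1+L(1+c_0)\}.$$

*Proof.* The lower bound follows from (1). By (4), $\psi_c(x)\le\psi_{c_0}(x_+)$ for all $x\le1$. The right side has Lipschitz constant $\psi_{c_0}'(1)\le1+c_0$. The random profile of Lemma 7 therefore satisfies

$$\Pi\le\mathbb E\bar S_{c_0}(\rho)+(1+c_0)C_m/h,\qquad Q(Z)\le h\,\mathbb E\bar Q(\rho)+C_m.$$

Combine these with the expectation of (5). □

## B Three strings and fixed orders

### B.1 Proof of Theorem 1(a)

The parity profiles form a basis of the set functions vanishing at $\emptyset$. Write $\rho=\sum_T\mu_T\rho_T$, so that $\rho(j\mid B)$ sums $\mu_T$ over the parities serving $(j,B)$. For $m=2$, monotonicity and submodularity make every coefficient nonnegative. The coefficients sum to $\rho([m])\le1$. Hence $Q^*=h\Pi$, and (2) gives $\Delta\le1/e$.

For $m=3$ and distinct $i,j,k$, the following quantities are nonnegative:

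$$\mu_i=\rho(i\mid jk),\qquad \mu_{ij}=\rho(i\mid k)-\rho(i\mid jk),\qquad \mu_{ij}+\mu_{123}=\rho(i)-\rho(i\mid j).$$

Let $\rho_\circ(T)=\min\{|T|,2\}/2$, so $2\rho_\circ=\rho_{12}+\rho_{13}+\rho_{23}-\rho_{123}$. A negative $\mu_{123}$ can be absorbed into a multiple of $\rho_\circ$, leaving nonnegative coefficients. Every profile is thus a convex combination of zero, the parities and $\rho_\circ$. This description is classical (see Hammer et al., 2000).

Let $\lambda$ be the probability that a request supplies some string. Then $\bar Q(\rho_\circ)=\lambda/2$ and $\bar S_c(\rho_\circ)=\lambda a$, where

$$a=\psi_c(1/2)=1/(1+2^{c/2})<1/2.$$

Storing the first $\lfloor n/2\rfloor$ bits of $U_1\oplus U_2$ and $U_2\oplus U_3$ attains both values as $n\to\infty$. Hence $V=\max\{\Pi,\lambda/2\}$. By (1), power optima have $Q/h\ge\max\{\Pi,\lambda a\}-o(1)$. Since $\Pi\ge1/3$, this gives $\Pi/V\ge2/3$ and $\kappa_3(c)\ge\max\{2/3,2a\}$.

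For the converse, choose the target uniformly. Supply its cyclic predecessor with probability $\lambda$ and nothing otherwise. Requests with different targets conflict, so $\Pi=1/3$. Take $\lambda\le1$ with $\lambda a<1/3<\lambda/2$, and put

$$L=\frac{\lambda/2-1/3}{1/3-\lambda a}.$$

The convex function $\bar Q+L\bar S_c$ is at most $(1+L)\Pi$ at zero, at each parity and at $\rho_\circ$. Thus (5) holds with $c_0=c$. Lemma 8 gives $Q=h/3+O(1)$ at every power optimum, so $Q/Q^*\to2/(3\lambda)$. Let $\lambda$ increase to $\min\{1,1/(3a)\}$. □

### B.2 Proof of Corollary 2

The upper bound follows from (2) and $y/(e^y-1)\ge1-y/2$.

For the lower bound, put $c_0=\min\{c,2\}$ and $a=\psi_{c_0}(1/2)\in[1/3,1/2)$. Use the preceding workload with $\lambda(1/2+a)=2/3$. Then $\lambda\le4/5$ and $L=1$, so the constant in Lemma 8 is absolute. Moreover $Q^*\ge\lambda h/2-\log2$, and

$$\frac\lambda2-\frac13=\frac{1/2-a}{3(1/2+a)}\ge\frac{2^{c_0/2}-1}{18}\ge\frac{c_0\log2}{36}\ge\frac{c_0}{52}.\qquad\square$$

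### B.3 The first assertion of Theorem 3

Consider only requests of positive weight. Choose $\gamma\in(0,1]$ so that every conflict-free family has weight either $\Pi$ or at most $\Pi-\gamma$. Put $c_0=2\log_2(2/\gamma)$, which ensures $\psi_{c_0}(1/2)\le\gamma/2$.

We use the half-integral rounding familiar from vertex packing (Nemhauser & Trotter, 1974). Given a profile, draw $\theta$ uniformly from $(0,1/2)$. Set $y_q=1$ if $\rho(q)>1-\theta$, set $y_q=0$ if $\rho(q)<\theta$, and set $y_q=1/2$ otherwise. Then $\mathbb Ey_q=\rho(q)$. By (3), a request conflicting with a member of $\mathcal F=\{q:y_q=1\}$ has $y_q=0$. In particular, $\mathcal F$ is conflict-free.

If $w(\mathcal F)=\Pi$, every other request conflicts with a member of $\mathcal F$, since otherwise it could be added. Then $\sum w_qy_q=\sum w_q\psi_{c_0}(y_q)=\Pi$. If $w(\mathcal F)<\Pi$, then $\sum w_qy_q\le1$ and $\sum w_q\psi_{c_0}(y_q)\le\Pi-\gamma/2$. In both cases,

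$$\sum_qw_qy_q-\Pi\le\frac2\gamma\Big\{\Pi-\sum_qw_q\psi_{c_0}(y_q)\Big\}.$$

Averaging and using convexity of $\psi_{c_0}$ proves (5) with $L=2/\gamma$. Lemma 8 applies. □

## C Many strings

### C.1 A parity always attains a logarithmic share

**Lemma 9.** *A family of requests whose longest chain has length $k$ has weight at most $2e\,\Pi\,m^{1-1/(k+1)}$. Consequently $\bar Q(\rho)\le4em\Pi/\log m$ for every profile.*

The recursion is a weighted version of the Ramsey-type arguments of Blasiak et al. (2013) and Chawin & Haviv (2024).

*Proof.* Let the family have weight $W>0$, of which $W_j$ has target $j$. Storing $U_j$ shows that $W_j\le\Pi$. Hence $\Lambda:=2em\Pi/W\ge2e$. The set $D_0=\{j:W_j\ge W/(2m)\}$ carries at least half the weight, so

$$|D_0|\ge W/(2\Pi)=em/\Lambda.$$

Given a nonempty $D\subseteq D_0$, choose a member $(j,B)$ of the family with $j\in D$ that maximizes $b=|B\cap D|$. Put $D'=B\cap D$. Form a parity by including each element of $D$ independently with probability $1/(b+1)$. It serves each member with target in $D$ with probability at least $1/(e(b+1))$. Therefore

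$$\Pi\ge\frac{|D|\,W}{2em(b+1)},\qquad\text{that is,}\qquad|D|\le\Lambda(|D'|+1).$$

Iterate from $D_0$. The chosen requests form a chain, so the set is empty after at most $k$ steps. Thus $|D_0|\le\Lambda+\dots+\Lambda^k\le2\Lambda^k$. It follows that $\Lambda^{k+1}\ge m$, which is the first claim.

For $0<x<1$, apply it to $\{q:\rho(q)>x\}$ when this family is nonempty. By (3), $kx<1$, so $1/(k+1)\ge x/2$. Hence

$$\bar Q(\rho)=\int_0^1w\{q:\rho(q)>x\}\,dx\le2em\Pi\int_0^1m^{-x/2}dx\le\frac{4em\Pi}{\log m}.\qquad\square$$

Together with (2), this proves the lower bounds in Theorem 1(b,c) and Theorem 3.

### C.2 Requests that hide a hyperplane

Index $M=2^d$ strings by $\mathbb F_2^d$. Any further strings are always supplied. For each pair $(v,u)$ with $\langle u,v\rangle=1$, form the request with target $v$ and hidden set $u^\perp$. The *hyperplane workload* is uniform on these $M(M-1)/2$ requests.

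Let $U'_v$ be the row of the first $\lfloor n/d\rfloor$ bits of $U_v$. The matrix $Z=\sum_vvU_v'$ has at most $n$ bits. The row $u^\top Z$ is the sum of $U'_{v'}$ over $\langle u,v'\rangle=1$, and every term except the target's is supplied. Each request therefore learns at least $\lfloor n/d\rfloor$ bits.

**Lemma 10.** *The hyperplane workload has $\Pi=1/(M-1)$. For any profile, the value $X=\rho(q)$ at a random request satisfies*

$$\mathbb EX\le\frac1d,\qquad P(X>1/2)\le\frac1{M-1},\qquad P(X>1/k)\le\frac{4^k}{\sqrt M}\quad(k=1,2,\dots).$$

*Proof.* A uniformly random basis and its dual basis give a chain of $d$ requests, each uniformly distributed. The first inequality follows from (3).

In a conflict-free family, every target $v$ and every functional $u$ that occur satisfy $\langle u,v\rangle=1$. If the targets span dimension $t$, there are at most $2^{t-1}$ targets and $2^{d-t}$ functionals. The family thus has at most $M/2$ members and weight at most $1/(M-1)$. A raw string attains this weight. By (3), the family $\{X>1/2\}$ is conflict-free, which proves the second inequality.

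For the third, it suffices by (3) to show that a family of weight $\eta\ge4^k/\sqrt M$ contains a chain of length $k$. This is clear for $k=1$. In general the family has at least $\eta M^2/4$ members, and each $u$ or $v$ occurs in at most $M/2$ of them. The marginal laws $\mu$ of $u$ and $\nu$ of $v$, under a uniform member, therefore have squared Euclidean norms at most $2/(\eta M)$. The matrix $((-1)^{\langle u,v\rangle})$ has operator norm $\sqrt M$. As in Lindsey's lemma,

$$\Big|\sum_{u,v}\mu(u)\nu(v)(-1)^{\langle u,v\rangle}\Big|\le\frac2{\eta\sqrt M}\le\frac12.$$

So $\langle u,v\rangle=0$ with probability at least $1/4$ under $\mu\times\nu$. Some member therefore hides the targets of at least a quarter of the family. Place it first and apply induction to that quarter. □

Thus $V=1/d$ and $\Pi/V=d/(2^d-1)$. The zero string is never requested and can be omitted, by setting $\rho(T\cup\{0\})=\rho(T)$. This completes the proof of Theorem 3.

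### C.3 Upper bounds in Theorem 1(b,c)

Take $d=\lfloor\log_2m\rfloor$ and let $F_c=\max_\rho\mathbb E\psi_c(X)$ for the hyperplane workload. We first show that

$$\kappa_m(c)\le dF_c. \tag{6}$$

Give weight $1-\eta$ to the hyperplane workload. Give weight $\eta\in(0,1)$ to the request $q_0$ for the zero string that hides the rest of $\mathbb F_2^d$. Choose $\eta$ so that $\gamma:=\eta-(1-\eta)F_c>0$.

Fix a profile and put $x=\rho(q_0)\le\rho(\{0\})$. If $x<1$, the function

$$\rho'(T)=\frac{\rho(T\cup\{0\})-\rho(\{0\})}{1-x}$$

is a profile. Every hyperplane contains zero, so $\rho(q)=(1-x)\rho'(q)$ for each hyperplane request. If $x=1$, these values all vanish. Convexity and $\psi_c(0)=0$ now give

$$\bar S_c(\rho)\le\eta x+(1-\eta)(1-x)F_c=\eta-\gamma(1-x),\qquad\bar Q(\rho)\le\eta+(1-x).$$

The first bound, applied to parities, shows that $\Pi=\eta$, attained by storing the zero string. The two bounds then give (5) with $L=1/\gamma$. Every power optimum has $Q=\eta h+O(1)$, whereas $V\ge(1-\eta)/d$. Letting $\eta/(1-\eta)$ decrease to $F_c$ proves (6).

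For an integer $k\ge3$, split the range of $X$ at $1/k$, $1/3$ and $1/2$. On the first piece, $\psi_c(X)\le k\psi_c(1/k)X$. Lemma 10 gives

$$dF_c\le k\psi_c(1/k)+\frac{d\,4^k\psi_c(1/3)}{\sqrt M}+\frac{64\,d\,\psi_c(1/2)}{\sqrt M}+\frac d{M-1}. \tag{7}$$

For fixed $c$, let $d\to\infty$ and then $k\to\infty$. The right side tends to $s(c)$, proving (b).

For (c), first suppose $d\ge48$ and $1\le c\le d$. Take $k=\lfloor d/16\rfloor\ge d/32$. After multiplication by $2^c-1$, the four terms of (7) are at most

$$c\,2^{c/k},\qquad d\,2^{-d/24},\qquad64\,d\,2^{-(d-c)/2},\qquad2d\,2^{-(d-c)}.$$

Each is $O(c)$ with an absolute constant. For the first use $c/k\le32$, and for the last two write $d=c+(d-c)$. Hence $dF_c=O(s(c))$.

If $d\ge48$ and $c>d$, then (4) gives $dF_c\le dF_d=O(s(d))=O(\log m/m)$. If $c<1$ or $d<48$, then $\max\{s(c),\log m/m\}$ exceeds a positive absolute constant, and $\kappa_m(c)\le1$ suffices. We have not optimized the constant. □

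## D Matching and independent availability

### D.1 Proof of Proposition 4

Write $I_q=\mathbb E\iota_q$. The Bayes matching loss for request $q$ is

$$\ell_q=\mathbb E\log\Big(1+\sum_{i=1}^{K-1}\frac{P(Y_i\mid Z,U_A)}{P(U_j\mid Z,U_A)}\Big),$$

where the $Y_i$ are the negatives and $P(\cdot\mid Z,U_A)$ is the target's posterior. This is nondecreasing in $K$.

Let $G$ be the target's rank in decreasing posterior order, with a fixed rule for ties. For $K=2$, the Bayes error is $(\mathbb EG-\frac12)2^{-n}\ge\mathbb EG/2^{n+1}$. Binary posterior entropy is at least $2\log2$ times this error (Hellman & Raviv, 1970). The geometric distribution maximizes entropy at a given mean, so $h-I_q\le H(G)\le1+\log\mathbb EG$ (Massey, 1994). Together these give

$$\ell_q\ge(\log2/e)\,e^{-I_q}.$$

Storing $\lfloor n/m\rfloor$ bits of each string gives every request loss at most $K2^{-\lfloor n/m\rfloor}\le2Ke^{-h/m}$. A matching optimum therefore has $w_q\ell_q\le2Ke^{-h/m}$. Hence $I_q\ge h/m-O(1)$ whenever $w_q>0$.

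Suppose all $m$ requests that supply nothing have positive weight. Given any request $q$, place it after the $m-1$ such requests with other targets. This is a chain, so (3) gives $I_q\le h/m+O(1)$. Finally, $Q^*\le h$ always, and $Q^*/h$ is arbitrarily close to one when nearly all weight is on a single target. □

### D.2 Proof of Proposition 5

A parity of $t$ strings serves a request with probability $(t/m)r^{t-1}$, which gives $\Pi$.

Averaging a profile over permutations leaves $\bar Q$ unchanged. For a symmetric profile, $\rho(j\mid B)$ is a nonnegative nonincreasing function of $|B|$ whose $m$ values sum to at most one. It is therefore a convex combination of zero and the functions $\mathbf 1\{|B|<k\}/k$. This bounds $V$ from above.

For attainment, regard the first $\lfloor n/k\rfloor$ bits of each string as a field element, and store $k$ Vandermonde checks of these $m$ elements. For large $n$ the field has $m$ distinct evaluation points. The checks then determine any $k$ unknown elements from the rest, as in the erasure-coding scheme of Birk & Kol (1998).

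Exponential concentration of the binomial gives $mV\to1/(1-r)$. Theorem 3 and Proposition 4 give the two fractions. □

## E Information inequalities

A set function is *almost entropic* if it is a limit of entropy functions. These functions form a convex cone, on which every valid form is nonnegative. The *tight part* of $f$ is

$$f^{\rm ti}(T)=f(T)-\sum_{i\in T}\{f([m])-f([m]\setminus\{i\})\}.$$

We use Theorem 1 of Matúš & Csirmaz (2016): *the tight part of an almost entropic function is almost entropic.*

Entropies in this appendix are in bits. Define the polymatroid dual (see Kaced, 2016)

$$\rho^\perp(T)=\sum_{i\in T}\rho(\{i\})+\rho([m]\setminus T)-\rho([m]).$$

For a code, the almost entropic function $f_Z(T)=H(U_T\mid Z)/n$ equals $|T|-\rho_Z([m])+\rho_Z([m]\setminus T)$. Substitution gives

$$\rho_Z^\perp=f_Z^{\rm ti}. \tag{8}$$

*Proof of Theorem 6.* **The workload.** Order the strings uniformly at random, request a uniform position, and hide its predecessors. The resulting workload $w^0$ gives every request positive weight. Telescoping gives $\sum_qw^0_q\rho(q)=\rho([m])/m$.

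Each $\rho(T)$ is also a telescoping sum of request values. We can therefore compute integers $\lambda_q$ with $-\mathcal L(\rho^\perp)=\sum_q\lambda_q\rho(q)$. For a small rational $\epsilon>0$, normalize the positive vector $w^0+\epsilon\lambda$ to a workload. For some $\beta>0$,

$$\bar Q(\rho)=\beta\{\rho([m])/m-\epsilon\mathcal L(\rho^\perp)\}. \tag{9}$$

For a parity, $\rho_T^\perp(T')=\min\{|T\cap T'|,|T|-1\}$. This is the entropy function of the even-parity test, and it vanishes when $|T|=1$. Admissibility gives $\Pi=\beta/m$.

**Valid forms.** By (8) and the tight-part theorem, $\mathcal L(\rho_Z^\perp)\ge0$ for every code. Thus $Q^*=h\Pi$, and (2) gives $\Delta\le1/e$.

**Invalid forms.** Let $g$ be the tight part of an entropy function violating $\mathcal L$. The single-bit tests show that $\mathcal L$ is nonnegative on the subtracted part, so $\mathcal L(g)<0$. Put $R=\sum_ig(\{i\})-g([m])$. Since $g([m])=g([m]\setminus\{i\})$, subadditivity gives $R\ge g(\{i\})$ for every $i$. In particular, $R>0$.

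Approximate $g$ by the entropy function $f$ of a vector with rational probabilities. Following Chan & Yeung (2002), take its joint type class $\mathcal A$ at a large compatible length $\ell$. Each projection $\mathcal A_T$ has size $2^{\ell f(T)+o(\ell)}$, and all fibers over it have the same size.

Embed $\mathcal A_{\{i\}}$ in $\mathbb F_2^{n_i}$, where $n_i=\lceil\log_2|\mathcal A_{\{i\}}|\rceil$, and let $\Gamma=\prod_i\mathbb F_2^{n_i}$. By a union bound over random translates, some

$$\tau=\big\lceil(1+\log|\Gamma|)\,|\Gamma|/|\mathcal A|\big\rceil$$

translates of $\mathcal A$ cover $\Gamma$. Take $n=\max\{n_1,\dots,n_m,\lceil\log_2\tau\rceil\}$. Let $U_i'$ be the first $n_i$ bits of $U_i$, and let $Z$ name the first translate containing $U'$.

Then $H(U'_T\mid Z)\le\log_2|\mathcal A_T|$. In the other direction,

$$\begin{aligned}H(U'_T\mid Z)&=H(U'\mid Z)-H(U'\mid U'_T,Z)\\&\ge\log_2\frac{|\Gamma|}{\tau}-\log_2\frac{|\mathcal A|}{|\mathcal A_T|}=\log_2|\mathcal A_T|-O(\log\ell).\end{aligned}$$

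The unused bits do not affect the tight part in (8). Let $\ell\to\infty$ and then $f\to g$. Since $R\ge g(\{i\})$ for every $i$, we obtain

$$n/\ell\to R,\qquad\rho_Z([m])\to1,\qquad\rho_Z^\perp\to g/R.$$

By (9), some finite code has $Q>h\Pi$. Repeating it on disjoint blocks gives $V>\Pi$, and Theorem 3 gives $\Delta=\Omega(n)$. □

**Four strings need nonlinear codes.** Take the Ingleton form

$$I(X_1;X_2\mid X_3)+I(X_1;X_2\mid X_4)+I(X_3;X_4)-I(X_1;X_2).$$

It is nonnegative for linear images of a uniform vector over a finite field, but it is not valid (Hammer et al., 2000). It is therefore admissible, and its workload has $V>\Pi$.

For an $\mathbb F_2$-linear encoder, $nf_Z$ is the entropy function of a uniform element of the encoder's kernel. The Ingleton form is unchanged by taking tight parts. Equations (8) and (9) then give $Q\le h\Pi$, so every such encoder has regret $\Omega(n)$.
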